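# THE GENERIC OPTIMAL PHASE DIAGRAM WITH TWO STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper describes the optimal dynamics of typical discounted infinite horizon problems with two state variables. The integrand is smooth, time stationary, and strongly concave and superlinear in the velocity. No concavity in the state is assumed. The state space is the plane, closed up to a sphere. For an open and dense set of such problems there are finitely many optimal steady states and cycles, at most three optimal paths leave any state, and the Skiba points form finitely many curves. Moreover, the whole phase diagram is structurally stable. The proof extends the Generalized Maximum Principle of Brock and Dechert to paths which begin at time minus infinity.

We also show that a Skiba curve can end, in a persistent way, exactly on a path which leads to a saddle. Within our open and dense set, this requires the unstable root of the saddle to lie between one third and one half of the discount rate.

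## I. Introduction

Our subject is the phase diagram of an infinite horizon problem with two stocks, when the objective is not concave in those stocks. Problems of this kind arise in growth and investment under increasing returns, and in the management of fisheries and lakes. Their characteristic feature is that the long run outcome depends on the initial stocks. One would like to know how many outcomes there can be, what separates their regions of attraction, and whether the answers survive a small error in the model.

With one stock these questions are settled. Skiba [18] evaluated the competing paths by means of the Hamiltonian. Brock and Dechert [5] used this to show that an optimal costate maximizes the Hamiltonian over all candidates, so that at most two paths are optimal from any state. Kiseleva and Wagener [12] developed the bifurcation theory of the resulting diagrams.

For several stocks, Brock and Dechert showed that optimal costates are extreme points of the set of candidates. They left open the number of optimal paths and the structure of the regions. They also drew a two stock example, and suggested that its diagram survives perturbation. Curves of Skiba points, the states with more than one optimal path, have since been computed in particular models (Haunschmied, Kort, Hartl and Feichtinger [10], Grass [9]) and studied for small discount rates (Wagener [19]). In general the Skiba set is known to be countably rectifiable [7], and there are results on its homotopy type [8]. These results do not give finiteness or stability. Generic descriptions are available when the horizon is finite: see Buchner [6] on cut loci, Bressan and Piccoli [4] on planar minimum time problems, and Bressan, Mazzola and Nguyen [3].

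We prove finiteness and structural stability for an open and dense set of smooth problems on the sphere, strongly concave and superlinear in the velocity, at any positive discount rate. This is the counterpart for optimal control of the theorems of Andronov and Pontryagin [1] and Peixoto [17] on differential equations. We do not treat binding constraints on the states or controls.

The infinite horizon causes two difficulties. First, paths can linger for an arbitrarily long time near an unstable steady state or cycle, so Skiba curves might accumulate there. We control this with a maximum principle for paths that begin in the infinitely remote past. Second, the value function has only limited smoothness along a path which leads to a saddle. (Araujo [2] found a related loss of smoothness in concave models.) This produces a stable configuration which a count of equations and unknowns would rule out.

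Section II develops the maximum principle and the generic conditions. Section III contains the main theorems and some applications.

## II. The Generalized Maximum Principle in the Remote Past

Let $M$ be the two dimensional sphere,$^1$ let $r>0$, and consider

$$V(x_0)=\max\int_0^\infty e^{-rt}f(x,\dot x)\,dt,\qquad x(0)=x_0. \tag{1}$$

We assume that $f$ is $C^\infty$, that $f_{\dot x\dot x}$ is negative definite, and that $f/|\dot x|\to-\infty$ uniformly as $|\dot x|\to\infty$. Let $\mathcal F$ be the set of these integrands, with $C^\infty$ convergence on compact sets. Formulas are written in planar coordinates.

The Hamiltonian is $H(x,p)=\max_{\dot x}\{f(x,\dot x)+p\dot x\}$. Write $z=(x,p)$, and let $X$ and $\Phi_t$ be the vector field and flow of

$$\dot x=H_p,\qquad \dot p=rp-H_x. \tag{2}$$

With $\omega=dp\wedge dx$ we have

$$\Phi_t^*\omega=e^{rt}\omega,\qquad \omega(X,\cdot)=r\,p\,dx-dH. \tag{3}$$

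A surface on which $\omega$ vanishes is *Lagrangian*. By (3), an invariant Lagrangian graph is the graph of $Du$, where $u$ is the value of $H/r$ on it.

A point $z$ with bounded forward orbit is a *candidate*. Its path has payoff $H(z)/r$, so the optimal costates $P^*(x)$ maximize $H$ among the candidates over $x$. This is the Generalized Maximum Principle [5]. We use the following standard facts [5, 7, 15].

**(F1)** Optimal paths exist and solve (2). The set $P^*$ of optimal points is compact and forward invariant. If $f_n\to f$ and $z_n$ is optimal for $f_n$, then a subsequence converges to a point which is optimal for $f$.

**(F2)** If $P^*(x)=\{p\}$, then $DV(x)=p$. This is the case at every point of an optimal path after its start. On $\Phi_1(P^*)$ we have $|V(x')-V(x)-p(x'-x)|\le C|x'-x|^2$, and $p$ is a Lipschitz function of $x$.

**(F3)** If $p\ne q$ are in $P^*(x)$, then $H_p(x,p)(p-q)>0$.

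Thus optimal paths on different orbits meet only at a common start. A path which is neither constant nor periodic never meets itself, and $\dot x\neq0$ except at steady states. An optimal path can be prolonged backward unless it starts in the closure of the Skiba set.$^2$

A *critical element* $\sigma$ is a steady state or cycle of (2) which lies in $P^*$. Other optimal points are *transient*. An optimal point is *complete* if its whole orbit, past and future, is optimal.

Call a tangent vector $v$ *slow* if $|D\Phi_tv|=o(e^{rt/2})$ as $t\to+\infty$, and *fast* if this holds as $t\to-\infty$. It is *vertical* if its state component is zero. A point is *conjugate* if it has a nonzero vertical slow vector. Jacobi's condition takes the following form.$^3$

**(F4)** An optimal path has no conjugate point after its start. At a complete point no nonzero fast vector is vertical.

The *exponents* of $\sigma$ are the real parts of its eigenvalues, or of its Floquet exponents. By (3) they are symmetric about $r/2$, as Kurz [13] observed. Suppose that $\sigma$ is hyperbolic and that no exponent equals $r/2$. Consider the two exponents below $r/2$, leaving aside the zero exponent of a cycle. We call $\sigma$ an *attractor* if they are negative, and a *repeller* if they are positive. Otherwise it is a steady state with exponents $-\mu<0<\lambda<r/2$, which we call a *saddle*. A transient path which tends to a saddle is a *separatrix*.

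On the stable manifold $W^s(\sigma)$ the slow vectors form a plane. For an attractor this is the tangent plane. On the unstable manifold $W^u(\sigma)$ the fast vectors are tangent to a smooth invariant foliation by surfaces, which we call *leaves*.$^4$ Two points lie on one leaf when the distance between their orbits is $o(e^{rt/2})$ as $t\to-\infty$. The dimension of $W^u(\sigma)$ is 4 for a repeller and 3 for a saddle. For an attractor, every leaf meets $\sigma$.

By (3), slow planes and leaves are Lagrangian. On each leaf we may therefore define, up to a constant,

$$h=\frac Hr-\int p\,dx. \tag{4}$$

Its derivative along the leaf vanishes only where $X$ is fast, that is, only on the leaf through a steady state.

**Lemma 1** (Generalized Maximum Principle at $t=-\infty$): Let $z\in W^u(\sigma)$ be complete. For every $z'$ on its leaf,

$$V(x')-V(x)\le\int_z^{z'}p\,dx,$$

where the integral is taken in the leaf. Hence $z$ maximizes $h$ among the candidates on its leaf.

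All proofs are given in the appendix. The lemma says that a leaf serves as an initial state in the remote past. Two complete points on one leaf form a Skiba point there.

Give a transient point *weight* 1 if it tends to an attractor, and weight 2 if it tends to a saddle. We shall use the following conditions.

**(R1)** Every critical element is hyperbolic and has no exponent $r/2$. No saddle has $\lambda=r/3$. Every optimal orbit tends to a critical element as $t\to+\infty$, and every complete orbit does so as $t\to-\infty$.

**(R2)** The transient points over any one state have total weight at most 3.

**(R3)** The complete transient points on a leaf of $W^u(\sigma)$ have total weight at most $\dim W^u(\sigma)-2$. There are none on a leaf which meets $\sigma$.

**(R4)** At a complete point no nonzero vector is both slow and fast. Thus, if a leaf contains two complete points, the nearby pieces of their stable manifolds meet each nearby leaf $b$ in single points $z(b)$ and $z'(b)$. We require that $h(z(b))-h(z'(b))$ have a nonzero derivative.

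**(R5)** If a saddle has $\lambda>r/3$, then no complete orbit which leaves it stays within $O(e^{2\lambda t})$ of its slow plane as $t\to-\infty$.

Following Mañé [14], we perturb only by functions of the state.

**Lemma 2:** For each $f\in\mathcal F$, the functions $k\in C^\infty(M)$ for which $f+k$ satisfies (R1)–(R5) contain a dense $G_\delta$ set.

The next lemma turns pairs of points near $\sigma$ into pairs on a leaf. Whenever $f_n\to f$, the $n$th points are moved by the flow of $f_n$.

**Lemma 3:** Let $f$ satisfy (R1), and let $f_n\to f$. Let $z_n\ne z_n'$ tend to the same point of $\sigma$, and suppose that their chords have a limiting direction which is not slow. Along a subsequence there are $T_n\to\infty$ such that $\Phi_{T_n}z_n$ and $\Phi_{T_n}z_n'$ tend to points $z,z'$ on one leaf, not both in $\sigma$. If $z=z'$, the chords at time $T_n$ have a fast limiting direction.

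**Lemma 4:** Let $f$ satisfy (R1)–(R5). The following hold for all $f'$ near $f$.

(a) The critical elements of $f'$ are the continuations of those of $f$, and are finite in number. Also, $f'$ satisfies (R1).

(b) Near an attractor $V$ is $C^\infty$. Near a saddle $V$ is $C^2$, it is $C^\infty$ off the saddle and its two separatrices, and the optimal flow is topologically a linear saddle. These derivatives of $V$ are jointly continuous in $(x,f')$.

(c) If $\lambda<r/3$, then $V$ is $C^3$ near the saddle. If $\lambda>r/3$ and $x_*$ is on a separatrix of $f$ near the saddle, then $|D^3V(x)|\to\infty$ as $(x,f')\to(x_*,f)$ with $x$ off the separatrix of $f'$.

Now take a transient point $z_0$, and carry the graph of $DV$ backward from its attractor or saddle. This gives a $C^1$ Lagrangian surface of candidates through $z_0$, which we call its *sheet*. The sheet is tangent to the slow plane, contains all optimal points near $z_0$, and varies continuously with the problem in the $C^1$ sense. If the optimal points over a state are transient and not conjugate, their sheets are graphs. Near that state, for all nearby problems, we then have

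$$V=\max\{u_1,\dots,u_j\},\qquad u_i\in C^2. \tag{5}$$

Conjugate points need a different description. Choose a small $t_1>0$ and a segment $y(s)$ which crosses the path of $z_0$ transversally at $y(0)=x(t_1)$. For $v$ near $V(y(0))$, follow backward the orbits of the points $(y(s),p)$ with $H=rv$ and $p$ near $p(t_1)$. They form a Lagrangian surface. A change $\delta p$ with $\delta p\cdot\dot x=0$ changes the velocity by $H_{pp}\delta p$, which is not parallel to $\dot x$. So for small $t_1$ the surface is a graph near $x_0$.

Let $F(x,s,v)$ be the value of $H/r$ on this graph. It is the payoff from travelling from $x$ to $y(s)$ and receiving $v$ on arrival. Put

$$\phi(x,s)=F\big(x,s,V(y(s))\big). \tag{6}$$

Then $H(x,\phi_x)=r\phi$ and $\phi\le V$. The optimal points near $z_0$ are the points $(x,\phi_x)$ at which $\phi=V$.

If $\tau$ is the travel time and $q=p\cdot y'(s)$ on arrival, the first variation gives $F_v=e^{-r\tau}$ and $F_s=-e^{-r\tau}q$. Since $(q,\tau)$ are coordinates for $x$, we have $\phi_{sx}\ne0$ where $\phi_s=0$. The sheet is $\{(x,\phi_x):\phi_s=0\}$, so $z_0$ is conjugate exactly when $\phi_{ss}=0$.

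**(R6)** A conjugate optimal point is the only optimal point over its state. Either it tends to an attractor and $\phi_{ssss}\ne0$, or it tends to a saddle with $\lambda>r/3$.

Call a problem *regular* if it satisfies (R1)–(R6).

**Lemma 5:** For each $f\in\mathcal F$, the functions $k$ for which $f+k$ is regular contain a dense $G_\delta$ set.

## III. The Generic Phase Diagram

**Theorem 1** (Finiteness): There is an open set $\mathcal O\subset\mathcal F$ such that $\{k:f+k\in\mathcal O\}$ is dense in $C^\infty(M)$ for every $f\in\mathcal F$, and such that every problem in $\mathcal O$ has these properties.

(i) There are finitely many optimal steady states and cycles. Each is an attractor, a saddle or a repeller, and every optimal path converges to one of them.

(ii) At most three optimal paths start from any state. There are finitely many states with three. The states with two form finitely many disjoint $C^2$ curves, each a closed curve or an open arc.

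(iii) Each end of an arc does one of four things. It reaches a triple point, where three ends meet. Or it reaches a *tip*, a state with one optimal path at which no other end arrives. Or it converges to a repelling steady state. Or it spirals onto a repelling cycle.

(iv) The path from a tip tends either to an attractor or to a saddle with $r/3<\lambda<r/2$.

It follows that there are finitely many regions of attraction, and that they fill an open set of full measure. Their boundaries consist of repellers, saddles, separatrices and pieces of Skiba curves, all finite in number.

**Theorem 2** (Structural Stability): For each $f\in\mathcal O$ and every $f'$ near $f$, there is a homeomorphism of $M$ which carries the oriented optimal paths of $f$ onto those of $f'$. In particular, it preserves the regions of attraction and the number of optimal paths from each state.

**Applications: Adjustment Cost Models**

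For a firm with two capital goods, $f=R(x)-C(\dot x+\delta x)$. Suppose that $R$ and $C$ are smooth, that $C$ is superlinear with positive definite Hessian, and that the model is placed on the sphere as in footnote 1. Adding $k$ amounts to changing $R$. So an arbitrarily small change in revenue alone makes the diagram finite and stable.

When the problem is a sum of two one stock problems, each with a Skiba point, there is a state with four optimal paths. This is the configuration drawn by Brock and Dechert. By Theorem 1, within our class it is removed by arbitrarily small perturbations.

**Thresholds Which Change Type**

The boundary between two regions can be a separatrix along part of its length and a Skiba curve along the rest. If $\lambda<r/3$, then in $\mathcal O$ a separatrix which starts on a Skiba curve leaves it transversally, from an interior point. One might expect this for every $\lambda$, since a given curve will ordinarily miss a given tip. That expectation is wrong.

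**Theorem 3:** There is a nonempty open set of problems in which a separatrix starts at the tip of a Skiba arc.

The reason is that the third derivative of $V$ across the separatrix is infinite, and this holds the tip on the separatrix.

**Three State Variables**

Theorem 1 does not extend to three states. Take $f=-\frac12|\dot x-Y(x)|^2$ on a compact manifold, where the vector field $Y$ has a horseshoe, and let $r$ be large. The graph $p=0$ is normally hyperbolic, so it persists as an invariant $C^1$ graph [11]. Its tangent vectors are slow, so it is Lagrangian, and $H/r$ solves the Hamilton–Jacobi equation. The optimal flows of all nearby problems are therefore $C^1$ close to $Y$, and have infinitely many cycles.

## IV. Appendix

A *Jacobi field* is a solution $J(t)=D\Phi_tJ(0)$, with state component $J_x$. By (3), $e^{-rt}\omega(J,X)$ is constant. We begin with two remarks.

**(A)** If $J_x=a(t)\dot x$ on an interval where $\dot x\neq0$, and $\omega(J,X)=0$, then $J$ is a constant multiple of $X$.

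Indeed, write $J-aX=(0,q)$. The linearized equation gives $H_{pp}q=\dot a\dot x$, and $\omega(J,X)=0$ gives $q\cdot\dot x=0$. Hence $\dot a=0$ and $q=0$.

**(B)** Subtract from $f$ a function $k\ge0$ which vanishes on a complete path. The path remains optimal. If $J$ is a Jacobi field of the new problem with $e^{-rt/2}J$ bounded, then $\int e^{-rt}D^2k(J_x,J_x)\,dt$ is finite. It is zero if $J$ is both slow and fast.

Indeed, cut $J_x$ off outside $[-T,T]$. Its second variation in the new problem comes only from the two ends. So it is bounded, and in the second case it tends to zero. Its second variation in the old problem is nonpositive. The difference between the two is the integral in question.

**LEMMA 1:** Join $z$ to $z'$ by a curve $\Gamma$ in the leaf. Let $I$ and $I'$ be the payoffs of their paths over $[-T,0]$. Integrating the first variation along $\Gamma$ gives

$$I'-I=e^{rT}\int_{\Phi_{-T}\Gamma}p\,dx-\int_\Gamma p\,dx.$$

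Also $e^{rT}V(x'(-T))\ge I'+V(x')$, and the corresponding relation for $z$ is an equality. Therefore

$$V(x')-V(x)-\int_\Gamma p\,dx\le e^{rT}\Big[V(x'(-T))-V(x(-T))-\int_{\Phi_{-T}\Gamma}p\,dx\Big].$$

By (F2), the bracket is at most a constant times the squared length of $\Phi_{-T}\Gamma$, which is $o(e^{-rT})$. This proves the inequality. The last assertion follows because $H(z)=rV(x)$, while $H(z')\le rV(x')$ for a candidate. ///

**LEMMA 2:** We argue locally, as in the Kupka–Smale theorem [16]. Each condition excludes some configuration of finitely many optimal points. The pairs consisting of $k$ and such a configuration form a separable metric space. Hyperbolic orbits persist, and their invariant manifolds are countable unions of compact pieces which vary continuously. So it suffices to show that, near a given pair and for given pieces, the functions $k$ which admit the configuration are nowhere dense. We do this by exhibiting a perturbation, or by applying the transversality theorem to a finite dimensional family of perturbations.

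Let an optimal path cross a small disc once. Variations $\delta k$ supported in the disc displace its orbit. *These first order displacements, together with $X$, span the phase space.* Otherwise some Jacobi field $J\ne0$ satisfies $\omega(J,X)=0$ and

$$\int e^{-rt}D(\delta k)\cdot J_x\,dt=0\quad\text{for all such }\delta k.$$

Variations which vanish on the path show that $J_x=a\dot x$ in the disc. General variations then show that $e^{-rt}a$ is constant. By (A), $a$ is constant too, so $J=0$.

*Step 1: critical elements.* The map $(k,z)\mapsto X$ is a submersion, since $H_{pp}$ is invertible. An optimal cycle traces a simple curve, so $(k,z,T)\mapsto\Phi_Tz-z$ is a submersion at its least period. Thus, generically, optimal steady states have no zero eigenvalue, and return maps of optimal cycles have no multiplier 1. These elements are isolated and persist as orbits of (2), so we can treat them one at a time.

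Subtract a small nonnegative function which equals $\varepsilon\,\mathrm{dist}^2$ near the path of $\sigma$. An exponent $r/2$ would give a field $J\neq0$ with $e^{-rt/2}J$ almost periodic. By (B), the component of $J_x$ normal to the path vanishes. At a steady state this forces $J=0$. On a cycle the growth of $J$ forces $\omega(J,X)=0$, so $J$ is a multiple of $X$ by (A), and has exponent 0. Hence the exponent $r/2$ is removed.

By (F4) the slow plane is now a graph over the states. On a cycle the nontrivial slow multiplier is therefore positive. It is not 1, so the cycle is hyperbolic.

At a steady state the slow plane is the graph of a symmetric matrix $Q$ which solves

$$H_{xx}+H_{xp}Q+QH_{px}+QH_{pp}Q=rQ.$$

The linear flow on it has matrix $A=H_{px}+H_{pp}Q$. A small change of $D^2k$ replaces $Q$ by $Q+\varepsilon H_{pp}^{-1}$, and so replaces $A$ by $A+\varepsilon I$. This removes the exponents 0 and $r/3$.

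*Step 2: counting dimensions.* Let $z_1,\dots,z_j$ be transient points on different orbits. Suppose that they tend to critical elements, and do so also backward when they are complete. Let $w$ be their total weight. The product of their stable manifolds has dimension $3j-w$.

Each path later crosses, exactly once, a disc which misses the other paths and the critical elements concerned. Perturbations in these discs make the product transverse, near $(z_1,\dots,z_j)$, to any submanifold $Z$ which they leave unchanged. So an intersection requires $3j-w\ge\operatorname{codim}Z$. If $Z$ is invariant the inequality is strict, since the intersection contains an orbit. When $Z$ is defined in terms of $W^u(\sigma)$, we first move the points backward close to $\sigma$, so that the discs do not affect $Z$.

First take $Z=W^u(\sigma)$ for a connection between steady states. The count shows that $\dim W^s$ increases strictly along it, so there is no closed chain of such connections. By (F2) and the Poincaré–Bendixson theorem for Lipschitz fields on the sphere, every limit set is a single critical element. This completes (R1).

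Next let $Z$ consist of $j$ points with the same state and the same $H$. Since $H_p\ne0$, its codimension is $3(j-1)$. This gives (R2).

A complete point on a leaf which meets $\sigma$ lies on an invariant surface. For a steady state the surface is the leaf. For a cycle it is, by Lemma 1, the set on which $h$ equals its value at the point of $\sigma$ on the same leaf. The count excludes an invariant surface, since it would require $3-w>2$.

On the remaining leaves, different points lie on different orbits. For if $\Phi_\tau z$ is on the leaf of $z$, with $\tau>0$, then $\Phi_{-n\tau}z$ converges fast to a point of $\sigma$ on that leaf. Let $Z$ consist of $j$ points on one leaf with the same $h$. It is invariant and has codimension $4-\dim W^u(\sigma)+3(j-1)$. With Lemma 1 this gives (R3). For $j=2$, transversality gives the derivative condition in (R4).

Finally, let a saddle have $\lambda>r/3$, and let $\ell$ be the linear coordinate belonging to the eigenvalue $r-\lambda$. On $W^u(\sigma)$, orbits and their derivatives decay like $e^{\lambda t}$ as $t\to-\infty$. The function $X\ell-(r-\lambda)\ell$ vanishes to second order, and $2\lambda>r-\lambda$. Hence

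$$\ell_\infty(z)=\lim_{t\to-\infty}e^{-(r-\lambda)t}\ell(\Phi_tz)$$

exists, is smooth, and is tangent to $\ell$ at the saddle. An orbit which violates (R5) lies on the invariant surface $\ell_\infty=0$, which the count excludes.

*Step 3: vectors which are slow and fast.* Let $z$ be complete and transient. By (R3), $X$ is not fast at $z$.

Suppose that $z$ is on a separatrix. There are finitely many of these. Subtract a nonnegative function which vanishes on the path and equals $\varepsilon\,\mathrm{dist}^2$ in a small disc. If $J$ is slow and fast, then $\omega(J,X)=0$, since both fields are slow. By (B) and (A), $J$ is a multiple of $X$, and so is zero.

Suppose instead that $z$ tends to an attractor. By (F4), near $z$ its stable manifold and the leaves are the graphs of $Du$ and $Dg_b$, where $b$ has dimension at most 2. By Lemma 1, $u-g_b$ has a local maximum at $x$. The kernel of its Hessian corresponds to the vectors which are slow and fast, so the Hessian is negative on $\dot x$.

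Take coordinates $(s,t)$ in which $s$ labels the paths of the stable manifold and $t$ is time. Put $\psi(b,s)=\max_t(u-g_b)$. If the kernel is nonzero, the maximum is degenerate, and

$$\psi_s=\psi_{ss}=\psi_{sss}=0. \tag{A.1}$$

A variation in a later disc changes $u$ by $\int_0^\infty e^{-rt}\delta k(x(t))\,dt$. This is $e^{rt}$ times an arbitrary function of $s$. So the three equations are generically transverse, and their solutions $(b,s)$ are isolated. But every nearby point on the orbit of $z$ would give a solution, each with a different $b$. This proves (R4). ///

**LEMMA 3:** There are $\nu>r/2$, a time $T$, and a cone field around the fast planes along $\sigma$ such that $D\Phi_T$ maps the cones strictly into themselves and expands them by more than $e^{\nu T}$. For large $n$, the same holds for chords of length at most $\delta$ in a small neighborhood $N$ of $\sigma$. A vector which is not slow enters the cone in finite time.

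Let $T_n$ be the first time at which one orbit reaches $\partial N$ or the chord has length $\delta$. It is finite, because the chord grows, and it tends to infinity. For each fixed $t$ and large $n$, the chord at time $T_n-t$ is at most $Ce^{-\nu t}$ times the chord at time $T_n$.

The limits have backward orbits in $N$, so they lie in $W^u(\sigma)$. The estimate puts them on one leaf. If they coincide, it shows that the limiting direction is fast. Either one of them is on $\partial N$ or they are distinct, and distinct points of $\sigma$ lie on distinct leaves. ///

**LEMMA 4:** (a) Apply Lemma 3 with $z_n$ optimal and $z_n'$ on the continuation of $\sigma$. We would obtain a complete transient point on a leaf which meets $\sigma$, contrary to (R3). Hence:

$$\text{chords from the continuation of }\sigma\text{ to nearby optimal points have only slow limits.} \tag{A.2}$$

Slow vectors on $\sigma$ are not vertical, so the continuation is optimal.

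An optimal orbit which starts close to $\sigma$ may stay in a small neighborhood of it, and then it lies in the local stable manifold. Otherwise, by (F1), it leaves close to a complete transient orbit of $f$ in $W^u(\sigma)$. By (R3) there is no such orbit for an attractor. For a saddle they all tend to attractors. For a repeller they tend to attractors or saddles.

Take these three cases in turn, using the compactness of the set of exit points. Each point of $P^*$ then has a neighborhood with the following property for all nearby problems. Every optimal orbit from it tends to the continuation of one of finitely many elements, and spends a bounded time outside their neighborhoods. Since $P^*$ is compact, (a) follows.

(b) The preceding argument shows that near an attractor the optimal points form its local stable manifold.

Near a saddle, chords between optimal points have only slow limits. Otherwise Lemma 3 gives complete points $z,z'$ on one leaf. If they differ, (R3) fails. If they coincide, they tend to an attractor. The limiting chord is then tangent to its stable manifold, so it is both slow and fast, contrary to (R4).

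Hence the optimal points form a graph $p=DV(x)$, and $DV(x)-Qx$ has as small a Lipschitz constant as we please. The Grobman–Hartman theorem, in its Lipschitz form, gives a topological saddle. Off the saddle and its separatrices, paths tend to attractors and can be prolonged backward. So $V$ is smooth there, by (F4).

Let $(x,f')$ approach a point of the local stable curve. Any limit of the tangent planes of the graph stays near the slow plane for all future time, and so is the slow plane at the limit point. Thus $D^2V$ extends continuously.

(c) Differentiate $H(x,DV)=rV$ three times. Along an optimal path, $c=D^3V$ satisfies

$$\dot c=rc-c(A\cdot,\cdot,\cdot)-c(\cdot,A\cdot,\cdot)-c(\cdot,\cdot,A\cdot)-E. \tag{A.3}$$

Here $A=H_{px}+H_{pp}D^2V$, and $E$ is $D^3H$ restricted to the tangent plane of the graph. Both are continuous by (b). At the saddle the linear part of (A.3) has eigenvalues

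$$r-3\lambda,\qquad r-2\lambda+\mu,\qquad r-\lambda+2\mu,\qquad r+3\mu.$$

A path which starts close to the stable curve spends a long time near the saddle. It then leaves close to one of the two outgoing paths, where $c$ is continuous.

If $\lambda<r/3$, then (A.3) contracts in backward time. So $c$ converges to the unique solution along the stable curve which is bounded for $t\ge0$. Hence $V$ is $C^3$.

If $\lambda>r/3$, write $c=(c_1,c_2)$, where $c_1$ belongs to the first eigenvalue. For large $K$, the open set $|c_1|>\max\{K,|c_2|\}$ is invariant in backward time near the saddle, and $|c_1|$ grows exponentially in it. A backward solution which never enters this set is bounded.

Along an outgoing path $c$ is unbounded as $t\to-\infty$. Otherwise two integrations would put the orbit within $O(e^{2\lambda t})$ of the slow plane, contrary to (R5). So $c$ enters the open set, on this path and on nearby paths of nearby problems. The long passage near the saddle then gives $|c|\to\infty$. ///

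Parts (b) and (c) used the conditions only at the saddle, its outgoing paths and their attractors. Condition (R5) was used only in (c).

**LEMMA 5:** We argue locally as before, near a problem which satisfies (R1)–(R5) and a conjugate optimal point $z_0$. Since $s=0$ maximizes $\phi(x_0,\cdot)$, we have $\phi_s=\phi_{ss}=0$. We also have $\phi_{sss}=0$ if $\phi$ is $C^3$.

Suppose that $z_0$ tends to an attractor. A variation in a disc beyond the segment leaves $F$ alone and changes $V(y(s))$ arbitrarily. So generically these three equations have finitely many nearby solutions $(x,s)$, all with $\phi_{ssss}\ne0$.

Suppose that $z_0$ tends to a saddle. By (F4) it is the last conjugate point on its orbit. If $\lambda<r/3$, add $\varepsilon\chi n^3$ to $f$, where $n$ is the signed distance to the path and $\chi\ge0$ is supported in a later disc. The orbit and its Jacobi fields do not change. Near the saddle, neither does the bounded solution of (A.3). So the third derivative of $V(y(s))$ at 0 changes by

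$$6\varepsilon\int_{t_1}^\infty e^{-r(t-t_1)}\chi\,(Dn\cdot J_x)^3\,dt,$$

where $J$ is the slow field with $J_x(t_1)=y'(0)$. By (F4), $J_x$ is never parallel to $\dot x$ for $t\geq t_1$, so this change is nonzero. The point $z_0$ therefore ceases to be optimal.

In every remaining case the conjugate points under consideration lie in a finite set, which perturbations along another path do not move. A second optimal point over the same state would lie on one of finitely many curves on which $x$ and $H$ are constant. A stable manifold of dimension at most 2 generically misses these curves. ///

**THEOREM 1:** We show that the conclusions hold for all $f'$ in a neighborhood of a regular problem $f$. The set $\mathcal O$ is the union of these neighborhoods, taken small enough for the proof of Theorem 2. Density follows from Lemma 5, and (i) from Lemma 4.

*Step 1: states without conjugate points.* There are no Skiba points near attractors or saddles. At any other state which is not on a repeller and has no conjugate optimal point, (5) holds with $j\le3$.

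If $j=2$, the Skiba set is the $C^2$ curve $u_1=u_2$. By (F3) the two paths leave it transversally, on opposite sides. If $j=3$, the costates lie on a strictly convex level curve of $H$, so they are not collinear. Then $u_1-u_3$ and $u_2-u_3$ are coordinates, and three arcs meet at one point. Both pictures persist.

*Step 2: tips.* Let the unique optimal point over $x_0$ be conjugate. Near $x_0$, and for $f'$ near $f$, we have $V=\max_s\phi$. We claim that there is a smooth function $s_0(x)$ such that

$$\phi_{sss}>0\ \text{ for }s<s_0(x),\qquad \phi_{sss}<0\ \text{ for }s>s_0(x). \tag{A.4}$$

If the path tends to an attractor, this follows from $\phi_{ssss}<0$.

If it tends to a saddle, let $s_0$ be the constant which labels the separatrix of $f'$. The blowup in Lemma 4(c) is carried back to the segment by (A.3). Differentiating $H(x,DV)=rV$ twice shows that $D^3V(\dot x,\cdot,\cdot)$ is bounded. So it is the third derivative along the segment which blows up. Hence $\phi_{sss}$ has a constant sign on each side of $s_0$, the same for all nearby $x$ and $f'$. The signs must be those in (A.4), because $\phi(x_0,\cdot)$ has a degenerate maximum at $s_0$.

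Put $\alpha(x)=\phi_s(x,s_0(x))$ and $\beta(x)=\phi_{ss}(x,s_0(x))$. At $x_0$ we have $D\alpha=\phi_{sx}\ne0$. Differentiating $H(x,\phi_x)=r\phi$ once and twice in $s$ gives

$$D\alpha\cdot\dot x=0,\qquad D\beta\cdot\dot x=-H_{pp}(\phi_{sx},\phi_{sx})<0.$$

So $(\alpha,\beta)$ are coordinates, and $\phi_{s\alpha}>0$ nearby.

If $\beta\le0$, then $\phi$ is strictly concave in $s$, and its maximizer is unique. If $\beta>0$, then $s_0$ is not a maximizer. By (A.4) there is at most one maximizer on each side of it, and $\phi_{ss}<0$ at each.

Fix a small $\beta>0$ and let $\alpha$ cross a fixed small interval about 0. The maximizer begins on the left of $s_0$ and ends on the right. Since $\phi_{s\alpha}>0$, every change of side is from left to right. There is therefore exactly one value of $\alpha$ with two maximizers. As $\beta\to0$ they merge at $s_0$, so this value tends to 0.

Thus a single arc ends at $\alpha=\beta=0$, and the path from that state is the one labelled $s_0$. With (R6), this proves (iv).

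*Step 3: repellers.* Let $\sigma$ be a repeller. We first record a consequence of Lemma 3.

**(C)** Let $f_n\to f$, $z_n\to z_*\in W^u(\sigma)\setminus\sigma$, and $t_n\to\infty$. Let $z_n'$ be optimal for $f_n$. Suppose that its chord to $\Phi_{-t_n}z_n$ tends to zero, with a limiting direction which is not slow. Then a subsequence of $\Phi_{t_n}z_n'$ tends to a complete point on the leaf of $z_*$. If the points $\Phi_{-t_n}z_n$ are also optimal, this limit differs from $z_*$.

Indeed, in Lemma 3 the difference $T_n-t_n$ is bounded above, since the orbit of $z_*$ leaves $N$. It is bounded below, since otherwise we would obtain a complete transient point on a leaf which meets $\sigma$. This gives the first assertion. If both sequences were optimal and had the limit $z_*$, their limiting chord would be fast and tangent to the sheet, contrary to (R4).

Now suppose that states with three optimal paths approach $\sigma$, for problems $f_n\to f$. Follow the three orbits until the first of them leaves $N$. By (C) they converge to three distinct complete points on one leaf, contrary to (R3).

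Conjugate optimal points cannot approach $\sigma$ either. The proof of Lemma 3 applies to a vertical tangent vector in place of a chord. It would give a vector which is fast and tangent to a sheet.

So in a punctured neighborhood of the path of $\sigma$, for all nearby problems, the Skiba set is a relatively closed $C^2$ curve, possibly disconnected, without vertices.

Let $\rho$ be a distance from the path of $\sigma$ which grows exponentially under the linearized slow flow. It is the square root of a quadratic form at a steady state, and the absolute value of a Floquet coordinate at a cycle. We let it vary continuously with $f'$. By (A.2), $\dot\rho\ge\kappa\rho$ along all optimal paths in a small set $\{\rho\le\rho_0\}$, for some $\kappa>0$.

By (F3), some convex combination of the two optimal velocities is tangent to the Skiba curve. So $\rho$ has no critical point on it. The curve therefore consists of finitely many arcs, each running from $\rho=\rho_0$ to $\sigma$. Near a cycle the same combination has angular speed bounded below and radial speed $O(\rho)$, so the arcs spiral.

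The rest of $M$ is compact and is covered by Steps 1 and 2. This proves (ii) and (iii). ///

**THEOREM 2:** It suffices to compare a regular problem $f$ with each nearby $f'$. Let $U$ be the union of the sets $\{\rho\le\rho_0\}$ around the repellers. Take it so small that no separatrix starts in it at a finite time.

*Step 1: sectors.* The Skiba arcs divide $U$, less the repellers, into sectors. Each sector meets $\partial U$ in an interval. The paths which start on its two bounding arcs cover two disjoint open subintervals, one at each end. Between them lies a nonempty closed interval $I$ of complete paths. We show that $I$ has positive length, for $f$ and for $f'$.

Let $z$ be a point of $I$ for $f$. Suppose first that it is the only complete point on its leaf. Then all nearby optimal points of nearby problems are complete. Otherwise their paths would start at Skiba points which approach $\sigma$, and (C) would supply a second complete point on the leaf of $z$. By (R3), this case covers every separatrix which crosses $\partial U$.

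Suppose next that the leaf has a second complete point $z'$. Every nearby leaf $b$ has a complete point. To see this, apply (C) to an optimal point over the state of $\Phi_{-n}z(b)$. If the two points coincide for infinitely many $n$, then $z(b)$ itself is complete.

All complete points on nearby leaves are close to $z$ or $z'$. This also follows from (C), since a chord in a leaf becomes short and nearly fast in backward time. These points lie on the two sheets, so each is $z(b)$ or $z'(b)$.

By (R4) there are arbitrarily close leaves with $h(z(b))>h(z'(b))$. By Lemma 1, $z(b)$ is the only complete point on such a leaf. We are back in the first case.

*Step 2: the map on $U$.* Use a clock $\theta$ which increases along paths and arcs. Near a steady state take $\theta=\log\rho$. Near a cycle take the angle, lifted to each sector.

Map each arc to the corresponding arc of $f'$, preserving $\theta$ near $\sigma$. This matches the paths which start on arcs. Match the complete paths by a homeomorphism between the intervals $I$ which sends separatrices to separatrices. On a boundary circle which meets no arc, use a homeomorphism of the whole circle.

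Along matched paths preserve $\theta$ near $\sigma$, and interpolate affinely on the remaining bounded portion so that the ends agree. The exit point and $\theta$ are continuous coordinates in each sector, so this defines a homeomorphism. It extends continuously to $\sigma$.

*Step 3: the map elsewhere.* We follow the classical construction by strips [17]. Remove the interior of $U$. Remove also small neighborhoods of the attractors, bounded by circles transverse to the flow. Call the remaining compact surface $M_0$.

In $M_0$, the closure of the Skiba set and $\partial U$ form a finite graph. Its vertices are the triple points, the tips, the crossings of arcs with $\partial U$, and the points from which separatrices start. Add a vertex to any closed curve which has none.

Call a path *special* if it starts at a vertex or leaves a saddle. Every other path starts on an edge and ends on the boundary of an attractor's neighborhood. The paths from one side of an edge fill a strip. Parametrizing them in proportion to length represents the closed strip as a square. The bottom of the square is the edge, and its sides are special paths, possibly broken at a saddle. Thus $M_0$ is made of finitely many squares, glued along bottoms and sides.

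The pattern of gluing is the same for $f'$. The graph persists by the proof of Theorem 1. By (R2) and (R3), each separatrix starts transversally from $\partial U$, transversally from a point with two optimal paths, or at a tip. Each of these situations persists. The other special paths tend to attractors, and so they persist as well.

Choose homeomorphisms between corresponding edges and corresponding special paths, agreeing on $\partial U$ with Step 2. Extend them to each square along its paths, by linear interpolation between the two sides.

Finally, extend the map into the attractors' neighborhoods as in Step 2, preserving $\rho$ near a steady state and the angle near a cycle. ///

**THEOREM 3:** Fix $\lambda$ with $r/3<\lambda<r/2$. On the square $[-4,4]^2$ let $Y=(-x_1,Y_2(x_2))$. Here $Y_2=\lambda x_2$ near 0, and its only zeros are simple ones at $0$ and $\pm1$. Extend $Y$ and the Euclidean metric to $M$, and put

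$$f=-\tfrac12|\dot x-Y(x)|^2-\varepsilon k_1(x)+k_2(x_1)\,x_2^2\,\chi(x_2/\eta).$$

The function $k_1\ge0$ is supported near $(0,\pm\frac12)$ and is positive there. The function $k_2\ge0$ is supported in $(1,2)$. The cutoff $\chi$ takes values in $[0,1]$, has compact support, and equals 1 near 0.

When $\varepsilon=0$ and $k_2=0$, the optimal set is $p=0$. Conditions (R1), (R3) and (R4) hold at the saddle 0, at its outgoing paths, and at the attractors $(0,\pm1)$. By the proof of Lemma 4(b), for small $\varepsilon>0$ the optimal set near the saddle is still a graph with nearly slow chords. So these conditions continue to hold.

On the $x_1$ axis, $V=0$ and $p=0$. So $|x_2|$ grows along optimal paths near the saddle at a rate above $r/3$. Since $f\le0$, we have $V(x(0))\le e^{-rt}V(x(t))$. Also $V$ is bounded away from zero where these paths leave the neighborhood, because of $k_1$. Therefore, near the saddle,

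$$V(x)\le-\kappa|x_2|^3 \tag{A.5}$$

for some $\kappa>0$. Along an outgoing path, $V\le-\kappa e^{rt}$ as $t\to-\infty$. This gives (R5), since $p=O(e^{2\lambda t})$ would imply $V=O(e^{3\lambda t})$.

Now restore $k_2$. On every unit time interval an optimal path has $\int|\dot x-Y|^2=O(\varepsilon+\eta^2)$. So paths from $|x_1|\le\frac12$, $|x_2|\le2$ never reach the support of $k_2$, and the preceding conclusions are unaffected.

Let $\bar x(t)=(3e^{-t},0)$, and fix $T$ so large that (A.5) holds near $\bar x(T)$. On functions with $y(0)=0$, consider

$$S(y)=\int_0^Te^{-rt}\Big[-\tfrac12(\dot y-\lambda y)^2+k_2(\bar x_1)y^2\Big]dt.$$

Scale $k_2$ so that $S\le0$ with a nontrivial kernel. The kernel is one dimensional. Its nonzero elements satisfy $\dot y(T)=\lambda y(T)\ne0$, and so extend to slow Jacobi fields. Thus the initial point of $\bar x$ is conjugate.

The path $\bar x$ has payoff 0. Any optimal path from $(3,0)$ therefore has the form $\bar x+(\xi,y)$ on $[0,T]$, where $\xi$ and $y$ are $O(\eta)$ in the supremum norm. By (A.5), after reducing $\kappa$, its payoff is at most

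$$-\kappa\|\xi\|^2+C\|\xi\|\,\|y\|^2+S(y)-\kappa|y(T)|^3.$$

The form $S$ controls the squared distance from its kernel, and $|y(T)|$ is a norm on that kernel. So the last two terms together are at most $-\kappa'\|y\|^3$. The first two are at most $-\frac\kappa2\|\xi\|^2+C'\|y\|^4$. The constants do not depend on $\eta$. For small $\eta$ the payoff is therefore negative unless $\xi=y=0$.

Hence $\bar x$ is the unique optimal path from $(3,0)$. It starts at a conjugate point and tends to a saddle with $\lambda>r/3$. Step 2 of Theorem 1 now shows that every nearby problem has a tip on this separatrix. ///

## Footnotes

$^1$ The sphere spares us boundary conditions. Consider a planar model whose optimal paths from a closed disc remain in that disc. It can be placed on the sphere, without changing those paths, by lowering $f$ sufficiently outside the disc.

$^2$ If $\dot x=0$ at an optimal point, then $rV(x)=f(x,0)$. So resting is optimal, and (F2) shows that the point is a steady state. On an open set without Skiba points $V$ is $C^1$, and every integral curve of $H_p(x,DV)$ is optimal.

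$^3$ Otherwise, extend the state component of the Jacobi field by zero on one side of its zero, and cut it off far away on the other. Its second variation tends to zero as the cutoff recedes. Rounding the corner then makes the second variation positive.

$^4$ This is the strong unstable foliation. Its smoothness within $W^u(\sigma)$ follows from the $C^r$ section theorem of [11]. The graph transform contracts planes exponentially, while the backward flow on the local unstable manifold has bounded derivative.
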